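\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{indentfirst}

\usepackage{hyperref}

\newtheorem*{thmA}{Theorem 1}
\newtheorem*{thmB}{Theorem 2}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newcommand{\arxiv}[1]{\href{http://arxiv.org/abs/#1}{\texttt{arXiv:#1}}}

\title{Repeated Variables and XOR Gates Beat\\ the Entropy Bound for Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
Boppana's inequality for the binary entropy function was first used to show that Valiant's amplifier,
which has size $O(\delta^{-\alpha})$ with $\alpha = 3.2705\ldots$,
is optimal among monotone read-once formulas.
Dubiner and Zwick extended this lower bound to read-once formulas with arbitrary two-input gates.
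We show that it does not extend to all formulas with these gates:
using XOR gates and repeated variables,
we construct an amplifier of size $O(\delta^{-3.232})$.
We also determine how many repeated variables the underlying slope bound can tolerate.
For formulas of size at most~$s$ and a fixed input probability,
it survives up to a constant factor if and only if
the number of variables allowed to repeat is $O(s^{2/\alpha})$.
\end{abstract}

\section{Introduction}

This note asks how far one can extend the lower bound on Boolean formulas
that comes from Boppana's entropy inequality.

Write $h(x) = -x \log x - (1 - x) \log(1 - x)$ for the binary entropy function,
with $h(0) = h(1) = 0$,
and write $\phi = \frac{\sqrt{5} + 1}{2}$.
The inequality, for which Boppana~\cite{Boppana23} gave a short proof, says that
\begin{equation} \label{eq:one}
  h(x^2) \ge \phi x h(x) \qquad \text{for $0 \le x \le 1$.}
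\end{equation}
Its constant cannot be improved, since equality holds at $x = 1/\phi$.

Throughout, a \emph{formula} is a binary tree whose leaves are variables or constants
and whose gates are arbitrary two-input Boolean functions, including XOR\@.
Its \emph{size} is the number of leaves that are variables.
A variable is \emph{repeated} if it labels more than one leaf,
and a formula with no repeated variable is \emph{read-once}.
Let $R_F(x)$ be the probability that a formula~$F$ outputs~$1$
when its variables are independently equal to~$1$ with probability~$x$.
We call $F$ a \emph{$(p, \delta)$-amplifier} if
\[
  R_F(p - \delta) \le \tfrac14 \qquad \text{and} \qquad R_F(p + \delta) \ge \tfrac34 .
\]
Finally, let
\[
  \alpha = \frac{\log 2}{\log (2/\phi)} = 3.2705\ldots .
\]

Every read-once formula~$F$ of size~$s$ satisfies the \emph{entropy bound}
\begin{equation} \label{eq:bound}
  h(x) \, \abs{R_F'(x)} \le s^{1/\alpha} \, h(R_F(x)) .
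\end{equation}
Inequality~\eqref{eq:one} is the case where $F$ is the AND of two variables.
It follows from~\eqref{eq:bound} that, for fixed $p \in (0, 1)$,
a read-once $(p, \delta)$-amplifier has size $\Omega(\delta^{-\alpha})$.
Our main result is that general formulas can be polynomially smaller.

\begin{thmA}
If $0 \le p - \delta < p + \delta \le 1$,
then there is a $(p, \delta)$-amplifier of size $O(\delta^{-3.232})$
with AND, OR, and XOR gates.
It computes a monotone function, and the implied constant is absolute.
\end{thmA}

Our second result locates the point at which the entropy bound gives way.
For integers $s \ge 1$ and $r \ge 0$,
let $D_p(s, r)$ be the largest value of $\abs{R_F'(p)}$
over formulas~$F$ of size at most~$s$ with at most $r$ repeated variables.

\begin{thmB}
Fix $p \in (0, 1)$.
Then $D_p(s, r) = O(s^{1/\alpha} + \sqrt{r})$ for all $s$ and~$r$, and
\[
  D_p(s, r) = \Theta\bigl(s^{1/\alpha} + \sqrt{r}\bigr) \qquad \text{for $r \le s^{0.618}$.}
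\]
The implied constants depend only on~$p$.
\end{thmB}

The two terms are equal at $r = s^{2/\alpha} = s^{0.6115\ldots}$,
which is inside the range where the theorem is tight.
Since $D_p(s, r)$ is nondecreasing in~$r$,
the read-once estimate $D_p(s, r) = O(s^{1/\alpha})$ holds if and only if $r = O(s^{2/\alpha})$.

The study of amplification began with Moore and Shannon~\cite{MS};
the task above is now also called the coin problem (see, for example,~\cite{LSSTV}).
In 1984, Valiant~\cite{Valiant} built amplifiers of size $O(\delta^{-\alpha})$
as the first stage of his formulas for majority.
Boppana~\cite{Boppana89} proved~\eqref{eq:bound} for monotone read-once formulas,
using a two-variable form of~\eqref{eq:one}.
Dubiner and Zwick~\cite{DZ97} extended his lower bound
to read-once formulas with negations and XOR gates.
Smaller exponents were known in stronger models,
such as contact networks~\cite{DZ92} and formulas with three-input majority gates.
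As far as we know,
Valiant's exponent had not been improved for formulas with two-input gates.

Recent interest in~\eqref{eq:one} comes from Gilmer's approach~\cite{Gilmer}
to the union-closed sets conjecture; see~\cite{Boppana23} for that history.
In this line of work, Ho~\cite{Ho} generalized~\eqref{eq:one} from $x^2$ to~$x^k$.

Our construction borrows two ideas from formulas built out of carry-save adders~\cite{PPZ, Sergeev}.
The first is the standard expression $c \oplus ((a \oplus c) \wedge (b \oplus c))$
for the majority of three bits,
in which $c$ switches one gate between AND and OR\@.
We let one bit switch two gates at once, in opposite directions.
The second idea, from Paterson, Pippenger, and Zwick~\cite{PPZ},
is to feed smaller subformulas to the inputs that are read more often.

We do not determine the optimal exponent for general formulas.
Because the construction needs XOR gates,
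it also does not decide whether monotone or De Morgan formulas can beat the exponent~$\alpha$.

\section{Construction of the amplifier}

In this section we prove Theorem~1 by iterating a formula with seven leaves:
\[
  T(y_0, y_1, y_2, y_3)
    = y_0 \oplus \Bigl( (y_1 \oplus y_0) \wedge \bigl( (y_2 \oplus y_0) \vee (y_3 \oplus y_0) \bigr) \Bigr) .
\]
If $y_0 = y_2 = y_3$, then $T$ outputs this common value.
Otherwise it outputs~$y_1$.
Thus $T$ computes the same function as
\[
  \bigl( y_1 \wedge (y_0 \vee y_2 \vee y_3) \bigr) \vee (y_0 \wedge y_2 \wedge y_3) .
\]
This function is monotone.
It is also self-dual, meaning that negating all the inputs negates the output.

We begin with $p = \frac12$, where the construction is explicit.

\begin{lemma} \label{lem:half}
If $0 < \delta \le \frac12$,
then there is a formula~$F$ of size at most $6 \delta^{-3.232}$,
with AND, OR, and XOR gates,
that computes a monotone self-dual function and satisfies
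\[
  R_F(\tfrac12 - \delta) \le \tfrac16 \qquad \text{and} \qquad R_F(\tfrac12 + \delta) \ge \tfrac56 .
\]
\end{lemma}

\begin{proof}
The \emph{bias} of a random bit~$y$ is $\Pr[y = 1] - \Pr[y = 0]$.
Suppose that $y_0, \dots, y_3$ are independent with biases $u_0, \dots, u_3$.
The events $y_0 = y_2 = y_3 = 1$ and $y_0 = y_2 = y_3 = 0$ have probabilities
\[
  \tfrac18 (1 + u_0)(1 + u_2)(1 + u_3)
  \qquad \text{and} \qquad
  \tfrac18 (1 - u_0)(1 - u_2)(1 - u_3) .
\]
Outside these events the output is~$y_1$.
Hence the bias of~$T$ is
\begin{equation} \label{eq:bias}
  \frac{u_0 + 3 u_1 + u_2 + u_3}{4}
  - \frac{u_1 (u_0 u_2 + u_0 u_3 + u_2 u_3)}{4}
  + \frac{u_0 u_2 u_3}{4} \, .
\end{equation}
Since $T$ is monotone, this expression is nondecreasing in each~$u_i$ on $[-1, 1]^4$.

Set
\[
  w_0 = 0.288, \qquad w_1 = 0.88, \qquad w_2 = w_3 = 0.536, \qquad \gamma = 3.232 .
\]
We will use four facts about these numbers:
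\begin{align}
  \tfrac14 (w_0 + 3 w_1 + w_2 + w_3) &= 1 , \label{eq:lin} \\
  \tfrac14 (w_0^3 + 3 w_1^3 + w_2^3 + w_3^3) &= 0.5940\ldots < 0.6 , \label{eq:cubeA} \\
  \tfrac14 w_1 (w_0 w_2 + w_0 w_3 + w_2 w_3) &= 0.1311\ldots < 0.132 , \label{eq:cubeB} \\
  4 w_0^\gamma + w_1^\gamma + w_2^\gamma + w_3^\gamma &< 1 . \label{eq:size}
\end{align}
For the last one, we have
$w_0^\gamma < 0.0179$, $w_1^\gamma < 0.6616$, and $w_2^\gamma = w_3^\gamma < 0.1333$,
so the sum is less than $0.9998$.

Let $\epsilon = 2 \delta$.
For $w_0 \epsilon < t \le 1$, we define a formula~$F_t$ recursively.
If $t \le \epsilon$, then $F_t$ is a single variable.
If $t > \epsilon$, then
\[
  F_t = T(F_{w_0 t}, F_{w_1 t}, F_{w_2 t}, F_{w_3 t}) .
\]
Here the four arguments are built on disjoint sets of variables,
and the four occurrences of the first argument inside~$T$ are identical, variables included.
The new parameters lie in $(w_0 \epsilon, \, 0.88 t]$,
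so the recursion is well defined and terminates.
Each $F_t$ computes a monotone self-dual function,
because both properties are preserved by composition.

We claim that $F_t$ has size at most $(t / (w_0 \epsilon))^\gamma$.
This is clear when $t \le \epsilon$.
When $t > \epsilon$, induction and~\eqref{eq:size} bound the size by
\[
  (4 w_0^\gamma + w_1^\gamma + w_2^\gamma + w_3^\gamma) \Bigl( \frac{t}{w_0 \epsilon} \Bigr)^\gamma
  \le \Bigl( \frac{t}{w_0 \epsilon} \Bigr)^\gamma .
\]

Next we claim that if the variables are independent with bias~$\epsilon$,
then $F_t$ has bias at least $t - t^3/3$.
Again this is clear when $t \le \epsilon$.
When $t > \epsilon$, the four arguments of~$T$ are independent.
By induction and monotonicity,
the bias of~$F_t$ is at least the value of~\eqref{eq:bias} at
\[
  u_i = w_i t - \tfrac13 (w_i t)^3 .
\]
These numbers satisfy $0 \le u_i \le w_i t$.
By \eqref{eq:lin} and~\eqref{eq:cubeA},
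the first fraction in~\eqref{eq:bias} is at least $t - 0.2 t^3$.
By~\eqref{eq:cubeB}, the second is at most $0.132 t^3$.
The third is nonnegative.
So the bias is at least $t - 0.332 t^3$, which proves the claim.

Take $F = F_1$.
Its size is at most $(0.576 \, \delta)^{-\gamma} < 6 \delta^{-\gamma}$.
Its bias is at least~$\frac23$ when the variables have bias~$\epsilon$,
which says that $R_F(\frac12 + \delta) \ge \frac56$.
Self-duality gives $R_F(\frac12 - \delta) \le \frac16$.
\end{proof}

To reach other values of~$p$, we use the standard device of substituting random constants.
Let $0 < p < 1$ and $\frac13 \le q \le \frac23$.
The \emph{$(q, p)$-shift} of a formula~$F$ is the following random formula~$G$.
Independently, each variable of~$F$ is kept with probability~$\frac13$,
is replaced everywhere by~$1$ with probability $q - \frac{p}{3}$,
and otherwise is replaced everywhere by~$0$.
Then
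\begin{equation} \label{eq:shift}
  \E \, R_G(x) = R_F \Bigl( q + \frac{x - p}{3} \Bigr) \qquad \text{for $0 \le x \le 1$.}
\end{equation}

\begin{thmA}
If $0 \le p - \delta < p + \delta \le 1$,
then there is a $(p, \delta)$-amplifier of size $O(\delta^{-3.232})$
with AND, OR, and XOR gates.
It computes a monotone function, and the implied constant is absolute.
\end{thmA}

\begin{proof}
Apply Lemma~\ref{lem:half} with $\delta/3$ in place of~$\delta$,
and let $F$ be the majority of three copies of the resulting formula on disjoint variables.
Taking the majority multiplies the size by at most~$5$
and lowers the error bound from $\frac16$ to~$\frac{2}{27}$.
Let $G$ be the $(\frac12, p)$-shift of~$F$.
By~\eqref{eq:shift},
\[
  \E \bigl[ R_G(p - \delta) + 1 - R_G(p + \delta) \bigr] \le \tfrac{4}{27} < \tfrac14 .
\]
Hence some outcome of~$G$ is a $(p, \delta)$-amplifier.
Substituting constants preserves monotonicity and does not increase the size.
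\end{proof}

\section{Proof of the threshold for repeated variables}

In this section we prove Theorem~2.
Let $\beta = \log 2 / \log \phi$, so that $1/\alpha + 1/\beta = 1$.
We will quote one result, Boppana's two-variable inequality~\cite{Boppana89}:
\begin{equation} \label{eq:two}
  \bigl( b \, h(a) \bigr)^\beta + \bigl( a \, h(b) \bigr)^\beta \le h(ab)^\beta
  \qquad \text{for $0 \le a, b \le 1$.}
\end{equation}
Its diagonal $a = b$ is~\eqref{eq:one}.

Let $X_1, X_2, \dots$ be independent bits, each equal to~$1$ with probability $p \in (0, 1)$,
and put $v = p(1 - p)$.
For a formula~$F$ in these variables, define
\[
  d_i(F) = \Pr[F = 1 \mid X_i = 1] - \Pr[F = 1 \mid X_i = 0] = \frac{\Cov(F, X_i)}{v} \, .
\]
By the chain rule, $R_F'(p) = \sum_i d_i(F)$.

The next lemma is a form of the read-once bound of
Boppana~\cite{Boppana89} and Dubiner and Zwick~\cite{DZ97}.
We include its short derivation from~\eqref{eq:two} for completeness.

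\begin{lemma} \label{lem:once}
If $F$ is read-once, then
\[
  \sum_i \abs{d_i(F)}^\beta \le \Bigl( \frac{h(R_F(p))}{h(p)} \Bigr)^\beta .
\]
Consequently $F$ satisfies~\eqref{eq:bound}.
\end{lemma}

\begin{proof}
The displayed inequality holds for a single leaf.
Suppose that a gate has independent inputs, equal to~$1$ with probabilities $a$ and~$b$,
and let $z = z(a, b)$ be the probability that it outputs~$1$.
By induction and the chain rule, it suffices to show that
\begin{equation} \label{eq:gate}
  \abs*{\frac{\partial z}{\partial a} \, h(a)}^\beta
  + \abs*{\frac{\partial z}{\partial b} \, h(b)}^\beta \le h(z)^\beta .
\end{equation}
This is trivial for a gate that ignores an input,
and it is unaffected by negating the inputs or the output.
For AND it is~\eqref{eq:two}, so it holds for OR too.
Only XOR remains.

For XOR, we may negate inputs so that $a, b \le \frac12$,
and we may assume that $a$ and~$b$ are not both zero.
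Then $z = a + b - 2ab$.
Let $y = a + b - ab$, the corresponding probability for OR, and let $\lambda = z / y \le 1$.
Since $y \ge a$, we have $\lambda = 1 - ab/y \ge 1 - b$.
Therefore
\[
  0 \le \frac{\partial z}{\partial a} = 1 - 2b \le (1 - b)^2 \le \lambda \, \frac{\partial y}{\partial a} \, ,
\]
and likewise for the derivatives in~$b$.
By the OR case, the left side of~\eqref{eq:gate} is at most $(\lambda h(y))^\beta$.
Concavity gives $\lambda h(y) \le h(\lambda y) = h(z)$, which proves~\eqref{eq:gate}.

Finally, \eqref{eq:bound} follows from H\"older's inequality,
because a formula of size~$s$ has at most $s$ variables.
\end{proof}

Lemma~\ref{lem:once} shows where the formula~$T$ gains.
At $p = \frac12$, we have $d_1(T) = \frac34$ and $d_0(T) = d_2(T) = d_3(T) = \frac14$.
If we divide $d_0(T)$ equally among the four leaves labeled~$y_0$,
then the sum of $\beta$th powers over all seven leaves is
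\[
  (\tfrac34)^\beta + 2 (\tfrac14)^\beta + 4 (\tfrac1{16})^\beta \approx 1.006 .
\]
For a read-once formula, this sum is at most~$1$.

\begin{thmB}
Fix $p \in (0, 1)$.
Then $D_p(s, r) = O(s^{1/\alpha} + \sqrt{r})$ for all $s$ and~$r$, and
\[
  D_p(s, r) = \Theta\bigl(s^{1/\alpha} + \sqrt{r}\bigr) \qquad \text{for $r \le s^{0.618}$.}
\]
The implied constants depend only on~$p$.
\end{thmB}

\begin{proof}
We start with the upper bound.
Let $F$ have size at most~$s$, and let $J$ index its repeated variables, where $\abs{J} \le r$.
Assign these variables at random, each independently equal to~$1$ with probability~$p$.
The result is a random read-once formula~$G$ of size at most~$s$,
with $\E \, R_G(p) = R_F(p)$.
By~\eqref{eq:bound} and the concavity of~$h$,
\[
  \abs[\Big]{\sum_{i \notin J} d_i(F)} = \abs{\E \, R_G'(p)}
    \le s^{1/\alpha} \, \frac{\E \, h(R_G(p))}{h(p)}
    \le s^{1/\alpha} \, \frac{h(R_F(p))}{h(p)} \, .
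\]
By the Cauchy--Schwarz inequality,
\[
  \abs[\Big]{\sum_{i \in J} d_i(F)}
    = \frac1v \, \abs[\Big]{\Cov \Bigl( F, \sum_{i \in J} X_i \Bigr)}
    \le \frac12 \sqrt{\frac{r}{v}} \, .
\]
Adding the two estimates gives $D_p(s, r) = O(s^{1/\alpha} + \sqrt{r})$.

Next we show that $D_p(s, 0) = \Omega(s^{1/\alpha})$, using Valiant's construction.
Let $F$ be the read-once complete binary tree of NAND gates of depth $k = \lfloor \log_2 s \rfloor$.
Then $R_F$ is the $k$th iterate of $x \mapsto 1 - x^2$.
This map fixes $1/\phi$ and has derivative $-2/\phi$ there, so
\[
  \abs{R_F'(1/\phi)} = (2/\phi)^k = 2^{k/\alpha} \ge (s/2)^{1/\alpha} .
\]
Differentiating~\eqref{eq:shift} shows that some outcome~$G$ of the $(1/\phi, p)$-shift of~$F$
has $\abs{R_G'(p)} \ge \frac13 (s/2)^{1/\alpha}$.

It remains to show that $D_p(s, r) = \Omega(\sqrt{r})$ for $1 \le r \le s^{0.618}$.
We may assume that $s$ is large in terms of~$p$,
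since a single variable gives $D_p(s, r) \ge 1$.
Let
\[
  Z = \frac{X_1 + \dots + X_r}{r} - p .
\]
Then $\E Z^2 = v / r$ and $\E Z^4 \le (r v + 3 r^2 v^2) / r^4 \le 1 / r^2$.
By H\"older's inequality,
\[
  \E \abs{Z} \ge \frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}} \ge \frac{v^{3/2}}{\sqrt{r}} \, .
\]

Let $F$ be the formula from Lemma~\ref{lem:half} with $\delta = v^{3/2} / (6 \sqrt{r})$,
so that $\E \abs{Z} \ge 6 \delta$.
Its size is $O(r^{1.616}) = O(s^{0.999})$, which is at most~$s$ for large~$s$.
Take the $(\frac12, p)$-shift of~$F$,
and replace each variable that is kept, at all its occurrences,
by one of $X_1, \dots, X_r$, chosen uniformly and independently.
Call the resulting random formula~$G$.
It has size at most~$s$, and it has at most $r$ variables altogether.

For any fixed values of $X_1, \dots, X_r$,
the bits substituted for the variables of~$F$ are independent
and equal to~$1$ with probability $\frac12 + \frac{Z}{3}$.
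Also, for each fixed outcome of~$G$, we have
$R_G'(p) = \frac{r}{v} \, \E \bigl[ Z (G - \frac12) \bigr]$.
Averaging over~$G$ gives
\[
  \E \, R_G'(p)
    = \frac{r}{v} \, \E \Bigl[ Z \Bigl( R_F \bigl( \tfrac12 + \tfrac{Z}{3} \bigr) - \tfrac12 \Bigr) \Bigr] .
\]
The function $R_F$ is nondecreasing and $R_F(\frac12) = \frac12$,
so the quantity in square brackets is nonnegative.
By Lemma~\ref{lem:half}, it is at least $\abs{Z}/3$ whenever $\abs{Z} \ge 3 \delta$.
It is therefore always at least $\abs{Z}/3 - \delta$, and so
\[
  \E \, R_G'(p) \ge \frac{r}{v} \Bigl( \frac{\E \abs{Z}}{3} - \delta \Bigr)
    \ge \frac{r \delta}{v} = \frac{\sqrt{v r}}{6} \, .
\]
Some outcome of~$G$ has at least this slope.
Hence $D_p(s, r) = \Omega(\sqrt{r})$.
\end{proof}

\end{document}
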